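# Which functions survive over-squashing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing is usually studied through upper bounds on how strongly two nodes can interact in a Message Passing Neural Network (MPNN). Such bounds exclude some tasks, but do not tell us which tasks are solvable. We give a necessary and sufficient condition. We introduce the *joint mixing* of a function, which tests many interactions at once, and bound it by an explicit random-walk quantity, for MPNNs of any width and depth. We then prove a converse. On every bounded-degree graph, and for every Lipschitz target with sparse interactions of bounded order, these bounds determine the required product of layer norms, up to polylogarithmic factors in that product and in the error. At a fixed layer norm above one, they determine the required depth up to an additive doubly logarithmic term. The characterization reveals an obstruction that pairwise measures miss. On an $n$-node expander, any one product $x_ux_v$ can be computed with a constant product of norms. A sum of such terms over a random perfect matching requires $\sqrt n$, up to a logarithm. No increase in width or depth, and no task-independent rewiring, removes this cost, while task-dependent aggregation does.

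## 1 Introduction

MPNNs often fail on tasks that require distant nodes to interact. Alon & Yahav (2021) attributed this to the compression of many messages into one vector, and named the effect **over-squashing**. Later work bounded the Jacobian between two nodes in terms of curvature and effective resistance (Topping et al., 2022; Black et al., 2023; Di Giovanni et al., 2023).

Di Giovanni et al. (2024) connected the phenomenon to expressive power. They defined the capacity of an MPNN as its depth $m$ together with the norm $w$ of its weights, and asked which functions of the node features a given capacity can express. Their answer is a necessary condition on each entry of the Hessian. They left open whether such conditions are sufficient, as well as the treatment of higher-order interactions and of general aggregations. The central question therefore remains:

> *Is there a measure of over-squashing that is large exactly when an MPNN cannot approximate the task?*

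Jacobian and Hessian bounds examine one pair of nodes at a time. The original description of over-squashing instead concerns many messages competing for one vector. That competition has been treated as a matter of width or precision (Loukas, 2020; Mishayev et al., 2025), which raises a second question:

> *Do interactions still compete when the width is unlimited?*

**Contributions.** We answer both questions positively, the first for targets with sparse interactions on graphs of bounded degree. We call $w^m$ the *gain* of a network.

- We bound the joint mixing of any number of interactions, of any order, by the gain times a random-walk *bandwidth* (Theorem 3.3). The constant is independent of the width, the depth and the number of nodes. No smoothness is needed.
- We prove that this is the **only** obstruction for sparse targets, up to polylogarithmic factors (Theorem 4.3). The result applies to each individual target, on each graph, at each depth.
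- We find that interactions of range $R$ on a $p$-dimensional torus require constant gain individually, but gain $\Theta(R^{p/2})$ together (Theorem 5.1).
- We prove that every task-independent rewiring, even with dense layers and arbitrarily many virtual nodes, requires gain $\Omega(\sqrt n/\log n)$ on most matching tasks. For mean squared error the bound is $\Omega(n^{1/4}/\log n)$. Both exponents are optimal (Theorem 5.2), and aggregation adapted to the task achieves constant gain (Proposition 5.3).

## 2 Message passing with bounded capacity

**Graphs and features.** Let $\mathsf G=(\mathsf V,\mathsf E)$ have $n\ge2$ nodes, with features $\mathbf x_v\in[-1,1]^d$ collected in $\mathbf X$. We call the $N=nd$ scalar entries $x_a$ *variables*, and write $\nu(a)$ for the node holding variable $a$. All vector norms are Euclidean.

Messages are weighted by a row-stochastic matrix $\mathbf P$. Let $\kappa\ge1$ be such that every positive entry of $\mathbf P$, and every column sum of every power of $\mathbf P$, is at least $1/\kappa$. The main example is the mean over closed neighbourhoods, $\mathbf P=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices. Here one can take $\kappa=d_{\max}+1$.

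**The class of networks.**

**Definition 2.1.** An MPNN of **capacity** $(m,w)$, with $m\ge1$, has states $\mathbf h_v^{(t)}$ of arbitrary finite dimension. The state $\mathbf h_v^{(0)}$ is a 1-Lipschitz function of $\mathbf x_v$, possibly depending on $v$. For $1\le t\le m$ we have $\mathbf h_v^{(t)}=F_v^{(t)}(\mathbf H^{(t-1)})$, where $\mathbf H=(\mathbf h_u)_u$ and

$$
\|F_v^{(t)}(\mathbf H)-F_v^{(t)}(\mathbf H')\|\le w\sum_uP_{vu}\|\mathbf h_u-\mathbf h_u'\|.\tag{1}
$$

The output is $\hat y=\theta_0+\sum_v\boldsymbol\theta_v^\top\mathbf h_v^{(m)}$, with $\|\boldsymbol\theta_v\|\le1$. The **gain** is $w^m$. The network is **convolutional** if all $\boldsymbol\theta_v$ coincide and

$$
\mathbf h_v^{(t)}=\phi_v^{(t)}\Big(\sum_uP_{vu}\mathbf h_u^{(t-1)}\Big),\qquad \phi_v^{(t)}\text{ is $w$-Lipschitz}.\tag{2}
$$

Our necessary condition holds for the whole class (1), while the converse uses only (2). The dependence of $\phi_v^{(t)}$ on $v$ can be replaced by a shared update that reads one scalar positional encoding (Appendix B).

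The layers studied by Di Giovanni et al. (2024) have the form $\sigma(\boldsymbol\Omega\mathbf h_v+\mathbf W\sum_u\mathsf A_{vu}\psi(\mathbf h_v,\mathbf h_u))$. Suppose that $\sigma$ is 1-Lipschitz, $\|\boldsymbol\Omega\|\le\omega$, $\|\mathbf W\|\le\mathsf w$, and $\psi$ has Lipschitz constants $c_1,c_2$ in its two arguments. For $\mathsf A=\mathbf D^{-1}\mathbf A$, condition (1) holds with

$$w\mathbf P=(\omega+\mathsf wc_1)\mathbf I+\mathsf wc_2\mathbf D^{-1}\mathbf A.$$

Symmetric normalization reduces to this case on dividing each state by $\sqrt{d_v/d_{\min}}$. This multiplies $c_1$ and the readout by at most $\sqrt{d_{\max}/d_{\min}}$.

**Why the gain?** The gain is the product of the layer norms, which is the leading factor in spectral generalization bounds (Bartlett et al., 2017). Its natural scale is one: for doubly stochastic $\mathbf P$, a network of gain one is 1-Lipschitz in each variable and can compute $\sum_vx_v$.

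## 3 On the joint mixing induced by MPNNs

A mixed second derivative compares inputs in which two variables move together with inputs in which they move in opposite directions. We make this comparison for many groups of variables simultaneously.

**Definition 3.1.** A **test** $T$ consists of disjoint nonempty sets of variables $e_1,\dots,e_k$, two values $x_a^+,x_a^-\in[-1,1]$ for each variable in these sets, and a fixed value for every other variable. Put $\ell_a=|x_a^+-x_a^-|$. A vector of signs $\sigma=(\sigma_a)$ selects an input $\mathbf X(\sigma)$. Let $\mathbb E_+$ average uniformly over the signs with $\prod_{a\in e_i}\sigma_a=1$ for every $i$, and $\mathbb E_-$ over those with $\prod_{a\in e_i}\sigma_a=-1$ for every $i$. The **joint mixing** of a function $y$ is

$$\mathsf{mix}_y(T)=\big|\mathbb E_+y(\mathbf X(\sigma))-\mathbb E_-y(\mathbf X(\sigma))\big|.$$

For a single pair $\{a,b\}$ and smooth $y$, this is $\ell_a\ell_b/2$ times the absolute average of $\partial_a\partial_by$ over a rectangle. Small rectangles thus recover the Hessian measure of Di Giovanni et al. (2024).

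**The supply offered by the graph.** When $w=1$, flipping $\sigma_a$ changes $\mathbf h_z^{(t)}$ by at most

$$q_a(z,t)=\ell_a(\mathbf P^t)_{z\nu(a)}.$$

We call $o_i(z,t)=\min_{a\in e_i}q_a(z,t)$ the *overlap* of group $i$. It is large only where all variables of the group arrive with large amplitude.

**Definition 3.2.** Let $Z_0,\dots,Z_m$ be the random walk with transition matrix $\mathbf P$, and let $\mathbb E_z$ denote expectation given $Z_0=z$. The **bandwidth** of $T$ at depth $m$ is

$$
\mathsf B_m(T)=\sum_{z\in\mathsf V}\mathbb E_z\Big[\Big(\sum_{i=1}^k(o_i^*)^2\Big)^{1/2}\Big],\qquad o_i^*=\max_{0\le s\le m}o_i(Z_s,m-s).
$$

The walk descends from the output layer to the input layer, and records the largest overlap it sees for each group.

**Theorem 3.3.** *For every MPNN of capacity $(m,w)$ and every test $T$,*

$$\mathsf{mix}_{\hat y}(T)\le12\sqrt\kappa\;w^m\,\mathsf B_m(T).$$

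The demands of separate interactions add linearly, but the overlaps along a walk add in Euclidean norm. Hence $k$ interactions that share their routes lose a factor $\sqrt k$, even if each has its own channels.

**Idea of the proof.** We can pass from $\mathbb E_+$ to $\mathbb E_-$ by flipping one variable in each group, and we are free to choose which. As the walk descends, we keep choosing variables to which the current node is nearly least sensitive. A Euclidean identity shows that the costs of revising these choices add in squares. A martingale estimate then bounds the total cost with no dependence on depth.

> **Message of the Section:** *An MPNN has one budget for all the interactions it performs. The budget is the gain times the bandwidth, and width does not increase it.*

## 4 Joint mixing determines the expressive power of MPNNs

We measure over-squashing by the worst ratio of demand to supply.

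**Definition 4.1.** The **over-squashing** of a target $y$ at depth $m$ and tolerance $\varepsilon$ is

$$
\mathsf{OSQ}_m(y,\varepsilon)=\sup_T\frac{(\mathsf{mix}_y(T)-2\varepsilon)_+}{\mathsf B_m(T)},
$$

where $0/0=0$ and a positive number divided by zero is $\infty$.

**Definition 4.2.** A target is **$(r,\Delta)$-sparse** if it is a sum of terms such that each term depends on at most $r$ variables and each variable occurs in at most $\Delta$ terms.

The terms may have any form and strength, and their variables may lie anywhere in the graph. Examples include energies on bounded-degree factor graphs unrelated to $\mathsf G$, and the two-node targets used in the experiments of Di Giovanni et al. (2024).

### 4.1 The gain required at a given depth

**Theorem 4.3.** *Let $m\ge1$ and $\varepsilon>0$.*

*(i) For any target $y$, every MPNN of capacity $(m,w)$ with $\|\hat y-y\|_\infty\le\varepsilon$ satisfies*

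$$w^m\ge\frac{\mathsf{OSQ}_m(y,\varepsilon)}{12\sqrt\kappa}.$$

*(ii) Let $y$ be $(r,\Delta)$-sparse and $\Lambda$-Lipschitz in each variable, with $\Lambda\ge\varepsilon$. If $\mathsf{OSQ}_m(y,\varepsilon)<\infty$, there is a convolutional MPNN of depth $m$ and width at most $\mathcal LN^2$ with*

$$w^m\le\mathcal L\cdot\mathsf{OSQ}_m(y,\varepsilon),\qquad\|\hat y-y\|_\infty\le\mathcal L\varepsilon.$$

*Here $\mathcal L=C_{r,\Delta}\log^{r+3}(\kappa N\Lambda/\varepsilon)\ge1$, and $C_{r,\Delta}$ depends only on $r$ and $\Delta$.*

The factor $\mathcal L$ does not depend on $m$. The theorem therefore covers under-reaching, the shallow regime where the required gain is exponential, and arbitrarily deep networks.

Part (ii) rests on a construction that attains the bandwidth. Given a group $e_i$ and lengths $\ell_a>0$, call a function $f_i$ *admissible* if

$$|f_i(\mathbf X)-f_i(\mathbf X')|^2\le\sum_{a\in e_i}|x_a-x_a'|^2/\ell_a^2.$$

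**Proposition 4.4.** *Fix disjoint groups $e_1,\dots,e_k$ and lengths $\ell_a>0$, and let $\mathsf B$ be their bandwidth at depth $m$. There are numbers $b_i\ge0$ with*

$$\sum_ib_i\ge\mathsf B/\mathcal L_0,\qquad\mathcal L_0=C\log^2(\kappa N),$$

*such that, for all admissible $f_1,\dots,f_k$, the function $\sum_ib_if_i$ is computed exactly by a convolutional MPNN of capacity $(m,1)$ and width at most $N+1$. The constant $C$ is universal.*

The network diffuses each variable in its own channel. Where the variables of a group first meet with enough amplitude, it weakens their channels and uses the resulting slack in the Lipschitz constraint to add $f_i$ to a running total. A multiscale decomposition and linear programming duality assemble these networks into an approximation of $y$.

### 4.2 The depth required at a given norm

**Corollary 4.5.** *Let $y$ be as in Theorem 4.3(ii), and fix $w>1$. Let $m_0$ be the least depth with $\mathsf{OSQ}_{m_0}(y,\varepsilon)\le12\sqrt\kappa\,w^{m_0}$. At layer norm $w$, no MPNN with fewer than $m_0$ layers attains error $\varepsilon$, and some MPNN with*

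$$m_0+\big\lceil\log_w(12\kappa^{3/2}\mathcal L)\big\rceil$$

*layers attains error $\mathcal L\varepsilon$.*

For fixed $r,\Delta,\kappa,w$, the two depths differ by $O(\log\log(N\Lambda/\varepsilon))$.

> **Message of the Section:** *For sparse tasks, $\mathsf{OSQ}$ is the required gain up to polylogarithmic factors. If no test rules a task out, an MPNN of comparable capacity approximates it.*

## 5 Width, depth and rewiring do not remove over-squashing

Take scalar features and $n$ even. For a perfect matching $M$ of the nodes, not necessarily made of edges, let

$$y_M=\sum_{\{u,v\}\in M}x_ux_v.$$

This target is 1-Lipschitz in each variable. The zero predictor has uniform error $n/2$. We ask for the gain needed to halve that error.

### 5.1 The role of range

**Theorem 5.1.** *Let $\mathsf G$ be the torus $\mathbb Z_s^p$, with the mean over closed neighbourhoods. Suppose all pairs of $M$ are at distance between $R$ and $2R$, for an integer $1\le R\le s$. The following hold with constants depending only on $p$.*

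*(i) At every depth and width, uniform error $n/4$ on $y_M$ requires gain $\Omega(R^{p/2})$.*

*(ii) At every depth $m\ge9R^2$, gain $O(R^{p/2})$ suffices to compute $y_M$ exactly, and gain $O(1)$ suffices for any one of its terms.*

### 5.2 The role of rewiring

A **rewiring** consists of arbitrary finite sets $\mathsf V_0\supseteq\mathsf V,\mathsf V_1,\dots,\mathsf V_m$, arbitrary row-stochastic matrices $\mathbf P^{(t)}$ indexed by $\mathsf V_t\times\mathsf V_{t-1}$, and readout weights $\mu_v\ge0$ on $\mathsf V_m$ that sum to $n$. A network on it has layers

$$
\mathbf h_v^{(t)}=\phi_v^{(t)}\Big(\sum_uP^{(t)}_{vu}\,\psi^{(t)}_{vu}(\mathbf h_u^{(t-1)})\Big),\tag{3}
$$

where each $\phi$ is $w$-Lipschitz and each $\psi$ is 1-Lipschitz. Its readout satisfies $\|\boldsymbol\theta_v\|\le\mu_v$. Initial states are as in Definition 2.1 on $\mathsf V$, and constant elsewhere. No bound is imposed on degrees, so this covers virtual nodes, expanders, complete graphs and hierarchical pooling.

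**Theorem 5.2.** *There is a universal $c>0$ with the following property. Fix any rewiring and draw $M$ uniformly at random. With probability at least $0.9$, every network (3) on that rewiring satisfies:*

*(i) if $|\hat y-y_M|\le n/4$ on $\{\pm1\}^n$, then $w^m\ge c\sqrt n/\log n$;*

*(ii) if $\mathbb E(\hat y-y_M)^2\le\frac14\operatorname{Var}(y_M)$ for uniform inputs in $\{\pm1\}^n$, then $w^m\ge c\,n^{1/4}/\log n$.*

*Conversely, suppose all entries of $\mathbf P^m$ are at least $1/(2n)$. Then, for every $M$, gain $2\sqrt n$ suffices to compute $y_M$ exactly, gain $2n^{1/4}$ suffices for the error in (ii), and gain $2\sqrt2$ suffices for any one term.*

The hypothesis of the converse holds on every connected regular graph with self-loops once $m$ is large. On expanders, $m=O(\log n)$ is enough. For these tasks, rewiring to an expander saves depth, but saves at most a logarithmic factor in gain over a deep network on the original regular graph.

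Since every term is computable at constant gain, no valid criterion that examines one pair at a time can detect the obstruction. The lower bounds also apply when $M$ is supplied through additional node features, because the maps in (3) may depend on $M$. Only the aggregation and readout weights must be fixed in advance.

### 5.3 The role of adaptive aggregation

**Proposition 5.3.** *Suppose $\mathsf G$ is connected and has a perfect matching. For every $M$ there are matrices $\mathbf P^{(t)}$, depending on $M$ and supported on the edges and self-loops of $\mathsf G$, with which a network (3) computes $y_M$ at width 2 and gain $\sqrt2$. The depth is $O(n)$, and $O(\log^2n)$ on regular bounded-degree expanders.*

Weights of this kind are what hard attention on positional encodings provides. The ability to choose them thus gives a polynomial advantage over fixed aggregation of any width and depth.

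## 6 Discussion

**Related work: measures of over-squashing.** The closest work is Di Giovanni et al. (2024), from which we take the question, the notion of capacity and the idea of measuring mixing. Southern et al. (2024) apply sensitivity analysis to virtual nodes, and Bamberger et al. (2025) use Jacobians and Hessians to measure the range of a task. Recent methods continue to build on pairwise influence or resistance (Wang & Ren, 2026; Ribeiro et al., 2026). To our knowledge, none of these measures comes with a converse approximation theorem.

**Related work: bottlenecks.** Loukas (2020) and Mishayev et al. (2025) obtain lower bounds by counting bits. These bounds disappear when the width is large. Arnaiz-Rodriguez & Errica (2025) and Blayney et al. (2025) argue for separating computational or storage bottlenecks from topological or sensitivity effects. Our results show that a norm constraint creates a bottleneck by itself. Davidson & Dym (2025) and Sverdlov et al. (2024) study the metric distortion of graph embeddings, and the latter suggest a link between distortion and over-squashing.

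**Differences from commute-time bounds.** Commute times on a bounded-degree expander are of order $n$, yet Theorem 5.2 mixes any single pair at logarithmic depth and constant gain. This is consistent with Di Giovanni et al. (2024), whose depth bound also depends on the second derivatives of the layers. It shows that commute time is not an obstruction when only $(m,w)$ is constrained.

**Origins of the techniques.** The identity behind Theorem 3.3 is a form of the short-diagonals argument that Enflo (1969) used for embeddings of the cube. Revising the flipped variables along a walk is similar in spirit to the moving cuts of distributed computing (Haeupler et al., 2020). We also use a classical domination inequality (Burkholder, 1973; Lenglart, 1977) and the Faber–Schauder expansion. Proposition 5.3 is a direct application of Alon et al. (1994).

### 6.1 Limitations and ways forward

**Dense tasks and large degrees.** The converse requires sparsity, and we do not characterize targets in which each variable has many interactions. The two sides of Theorem 4.3 also differ by $\sqrt\kappa$. This factor cannot be removed from Theorem 3.3 (Appendix C), so large degrees call for a different bandwidth.

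**The model.** Our constructions use general Lipschitz updates, positional information and polynomial width. We do not bound their second derivatives or claim that training finds them. The lower bounds rely on Euclidean norms, which correspond to operator norms of the weights.

**The error.** The characterization concerns uniform error, and loses a polylogarithmic factor in it. Theorem 5.2 shows that mean squared error has different exponents. Its general characterization remains open.

## A Outline of the appendix

Appendix B collects elementary tools. Appendix C proves Theorem 3.3. Appendix D proves the results of Section 4, and Appendix E those of Section 5.

## B Summary of auxiliary facts

**Scaling.** Dividing $\mathbf h_v^{(t)}$ by $w^t$ shows that the functions computed with gain $G>0$ are exactly $G$ times those computed with gain one. Gain zero gives the constants.

**Extension.** Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. It therefore suffices to define each update on the inputs that it actually receives.

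In particular, assign widely separated numbers $\xi_v$ to the nodes. The states that occur are bounded, so $(\mathbf h,\xi_v)\mapsto\phi_v^{(t)}(\mathbf h)$ is $w$-Lipschitz on the inputs that occur. It extends to a single update shared by all nodes. The same applies to the initial maps.

**Lemma B.1.** *If convolutional networks of depth $m$ compute $y_j$ with gains $G_j$, then one computes $\sum_jy_j$ with gain $G=\sum_jG_j$. The widths add.*

*Proof.* We may assume $G_j>0$. Take networks of gain one for $y_j/G_j$, and put $\beta_j=G_j/G$. Concatenate their states and their readout vectors, scaling the $j$-th block of each by $\sqrt{\beta_j}$. The updates act blockwise and remain 1-Lipschitz. The readout has norm at most one, and the output is $\sum_jy_j/G$. ∎

**Lemma B.2.** *Suppose $y=\sum_zy_z$, where*

$$|y_z(\mathbf X)-y_z(\mathbf X')|^2\le G^2\sum_u(\mathbf P^m)_{zu}^2\|\mathbf x_u-\mathbf x_u'\|^2.$$

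*Then a convolutional network of depth $m$ computes $y$ with gain $G$.*

*Proof.* Place each $\mathbf x_u$ in its own block of coordinates and average $m$ times. Node $z$ receives $((\mathbf P^m)_{zu}\mathbf x_u)_u$. By hypothesis, $y_z/G$ is a 1-Lipschitz function of this vector. Use it as the last update. ∎

**Lemma B.3 (Burkholder, Lenglart).** *Let $(\mathcal F_s)_{s=0}^{m+1}$ be a filtration, and let $S_s,A_s$ be nondecreasing processes with $S_0=A_0=0$. Suppose that $A_s$ is $\mathcal F_{s-1}$-measurable and that $\mathbb ES_\tau\le\mathbb EA_\tau$ for every stopping time $\tau\le m+1$. The process $S$ need not be adapted. Then, for all $\Theta>0$,*

$$\mathbb E\min(S_{m+1},\Theta)\le2\,\mathbb E\min(A_{m+1},\Theta),\qquad\mathbb E\sqrt{S_{m+1}}\le2\,\mathbb E\sqrt{A_{m+1}}.$$

*Proof.* Let $\tau$ be the first $s\le m$ with $A_{s+1}>\Theta$, or $m+1$ if there is none. Then $A_\tau\le\min(A_{m+1},\Theta)$ and

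$$\min(S_{m+1},\Theta)\le S_\tau+\Theta\,\mathbf 1\{A_{m+1}>\Theta\}.$$

Taking expectations proves the first claim. The second follows from $4\sqrt x=\int_0^\infty\min(x,\Theta)\,\Theta^{-3/2}d\Theta$. ∎

## C Proofs and additional details of Section 3

By scaling, assume $w=1$. We prove that every node $z$ of the last layer satisfies

$$
\big\|\mathbb E_+\mathbf h_z^{(m)}-\mathbb E_-\mathbf h_z^{(m)}\big\|\le12\sqrt\kappa\;\mathbb E_z\|o^*\|,\qquad o^*=(o_1^*,\dots,o_k^*).\tag{4}
$$

Summing over $z$ gives Theorem 3.3. About $\kappa$, the argument uses only that positive transition probabilities are at least $1/\kappa$. It remains valid when the node sets and stochastic matrices vary between layers, with $\mathbf P^t$ replaced by $\mathbf P^{(t)}\cdots\mathbf P^{(1)}$. We use this version in Appendix E.

**Step 1: couplings.** A *selector* $\vartheta$ chooses a variable $\vartheta_i\in e_i$ for every $i$. Let $\sigma^\vartheta$ be $\sigma$ with the selected signs flipped. If $\sigma$ has the law defining $\mathbb E_+$, then $\sigma^\vartheta$ has the law defining $\mathbb E_-$. Regard states as functions of $\sigma$, and put

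$$W(v,t;\vartheta)^2=\mathbb E_+\|\mathbf h_v^{(t)}(\sigma)-\mathbf h_v^{(t)}(\sigma^\vartheta)\|^2.$$

For every selector, $W(z,m;\vartheta)$ bounds the left side of (4). Minkowski's inequality applied to (1), and the condition on initial states, give

$$
W(v,t;\vartheta)\le\sum_uP_{vu}W(u,t-1;\vartheta),\qquad W(v,0;\vartheta)^2\le\sum_iq_{\vartheta_i}(v,0)^2.\tag{5}
$$

Suppose $\vartheta$ and $\vartheta'$ differ in one group only, where they select $a$ and $b$. We claim that

$$
W(v,t;\vartheta)^2\le W(v,t;\vartheta')^2+\big(q_a(v,t)+q_b(v,t)\big)^2.\tag{6}
$$

Let $\sigma'$ be $\sigma$ with both $a$ and $b$ flipped. Let $\mathbf u,\mathbf u',\mathbf v,\mathbf v'$ be the values of $\mathbf h_v^{(t)}$ at $\sigma,\sigma',\sigma^\vartheta,\sigma^{\vartheta'}$, respectively. The map $\sigma\mapsto\sigma'$ preserves $\mathbb E_+$. It exchanges $\mathbf u$ with $\mathbf u'$ and $\mathbf v$ with $\mathbf v'$. Consequently,

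$$
\begin{aligned}
W(v,t;\vartheta)^2-W(v,t;\vartheta')^2
&=\tfrac12\mathbb E_+\big[\|\mathbf u-\mathbf v\|^2+\|\mathbf u'-\mathbf v'\|^2-\|\mathbf u-\mathbf v'\|^2-\|\mathbf u'-\mathbf v\|^2\big]\\
&=-\mathbb E_+\langle\mathbf u-\mathbf u',\mathbf v-\mathbf v'\rangle.
\end{aligned}
$$

Each difference in the inner product results from flipping $a$ and $b$. By induction on (1), its norm is at most $q_a(v,t)+q_b(v,t)$. This proves (6).

**Step 2: selectors along the walk.** Start the walk at $z$. Let $\mathcal F_s$ be generated by $Z_0,\dots,Z_s$, with $\mathcal F_{m+1}=\mathcal F_m$. Abbreviate $q_a(s)=q_a(Z_s,m-s)$ and $o_i(s)=o_i(Z_s,m-s)$. Each $q_a(s)$ is a nonnegative martingale. Since every possible step has probability at least $1/\kappa$, we also have $q_a(s)\le\kappa q_a(s-1)$.

Let $\vartheta_i(0)$ minimize $q_a(0)$ over $e_i$. At step $s\ge1$, keep the previous choice $a$ if $q_a(s)\le2o_i(s)$. Otherwise switch to a minimizer. Define

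$$\rho_i(s)=q_{\vartheta_i(s)}(s),\qquad\delta_i(s)=q_{\vartheta_i(s-1)}(s)-\rho_i(s)\ge0.$$

Complete these definitions by $\rho_i(m+1)=0$ and $\delta_i(m+1)=\rho_i(m)$. Put $S_s=\sum_i\sum_{j=1}^s\delta_i(j)^2$.

A switch from $a$ to $b$ has $q_a(s)>2q_b(s)$, so $q_a(s)+q_b(s)\le3\delta_i(s)$. Consider

$$\Phi_s=\big(W(Z_s,m-s;\vartheta(s))^2+9S_s\big)^{1/2}.$$

Applying (6) to the switching groups one at a time gives

$$\Phi_s\ge\big(W(Z_s,m-s;\vartheta(s-1))^2+9S_{s-1}\big)^{1/2}.$$

For $c\ge0$, the function $x\mapsto\sqrt{x^2+c}$ is convex and increasing on $[0,\infty)$. Jensen's inequality and the first part of (5) therefore give $\mathbb E_z[\Phi_s\mid\mathcal F_{s-1}]\ge\Phi_{s-1}$. Using the second part of (5),

$$
W(z,m;\vartheta(0))=\Phi_0\le\mathbb E_z\Phi_m\le3\,\mathbb E_z\sqrt{S_{m+1}}.\tag{7}
$$

**Step 3: the cost of switching.** Let $\bar o_i(s)=\max_{j\le s}o_i(j)$, with $\bar o_i(-1)=0$. By construction, $\rho_i(s)\le2\bar o_i(s)$ for $s\le m$. For $1\le s\le m+1$ we have

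$$\delta_i(s)\le\kappa\rho_i(s-1)\le2\kappa\,\bar o_i(s-1),\qquad\mathbb E_z[\delta_i(s)+\rho_i(s)\mid\mathcal F_{s-1}]=\rho_i(s-1).$$

Let $\tau\le m+1$ be a stopping time. Since $\{s\le\tau\}\in\mathcal F_{s-1}$, these facts and summation by parts yield

$$
\begin{aligned}
\mathbb E_z\sum_{s=1}^\tau\delta_i(s)^2
&\le2\kappa\,\mathbb E_z\sum_{s=1}^\tau\bar o_i(s-1)\big(\rho_i(s-1)-\rho_i(s)\big)\\
&\le2\kappa\,\mathbb E_z\sum_{s=0}^{\tau-1}\big(\bar o_i(s)-\bar o_i(s-1)\big)\rho_i(s)
\le4\kappa\,\mathbb E_z\,\bar o_i(\tau-1)^2.
\end{aligned}
$$

Lemma B.3 applies with $A_s=4\kappa\sum_i\bar o_i(s-1)^2$. It gives $\mathbb E_z\sqrt{S_{m+1}}\le4\sqrt\kappa\,\mathbb E_z\|o^*\|$. Together with (7), this proves (4). ∎

**The factor $\sqrt\kappa$ is needed.** Take $P_{vu}=1/n$ for all $v,u$, so that $\kappa=n$. With $m=w=1$, condition (1) allows every node to output $y_M/n$. The test whose groups are the pairs of $M$, with values $\pm1$, has joint mixing $n$ and bandwidth $\sqrt{2n}$.

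## D Proofs and additional details of Section 4

### D.1 Proof of Proposition 4.4

We may assume $\mathsf B>0$. Fix a level $L>0$, to be chosen at the end. For a quantity $g(z,t)$ and $t\ge1$, write $\tilde g(z,t)=\sum_uP_{zu}g(u,t-1)$.

**Step 1: where the variables meet.** Let $\Omega_i=\{(z,t):o_i(z,t)\ge L\}$. Let $g_i(z,t)$ be the probability that the descending walk $(Z_s,t-s)_{s=0}^t$, started at $Z_0=z$, visits $\Omega_i$. Put $\gamma_i=g_i-\tilde g_i$, with $\tilde g_i(z,0)=0$.

Thus $\gamma_i(z,t)$ is the probability that this walk starts in $\Omega_i$ and never returns to it. In particular, $\gamma_i\ge0$, and $\gamma_i$ vanishes outside $\Omega_i$. Define

$$\gamma=\sum_i\gamma_i,\qquad U=\sqrt{\tilde U^2+\gamma},\qquad\tilde U(z,0)=0.$$

**Step 2: the network.** The state at $(z,t)$ has one coordinate $\alpha_ax_a$ for each variable $a$ of each group $e_i$, and one further coordinate $\zeta$:

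$$
\alpha_a=\frac{q_a-Lg_i/2}{\ell_a},\qquad
\zeta=\frac{\tilde U}{U}\tilde\zeta+\frac L{\sqrt2}\sum_i\frac{\gamma_i}Uf_i(\mathbf X).
$$

If $U=0$ we set $\zeta=0$. The aggregated vector at $(z,t)$ is $((\tilde\alpha_ax_a)_a,\tilde\zeta)$. At $t=0$ we take $\tilde\alpha_a=\mathbf 1\{\nu(a)=z\}$ and $\tilde\zeta=0$, which makes this vector a 1-Lipschitz function of $\mathbf x_z$.

We check that the state is a 1-Lipschitz function of the aggregated vector. For all $t\ge0$ we have $\tilde\alpha_a=\alpha_a+L\gamma_i/(2\ell_a)$. If $\gamma_i>0$, then $q_a\ge L$ and $g_i=1$, so $\alpha_a\ge L/(2\ell_a)$. In all cases, therefore,

$$\tilde\alpha_a^2-\alpha_a^2\ge\frac{L^2\gamma_i}{2\ell_a^2}.$$

Take two inputs, and mark values at the second by primes. Cauchy–Schwarz, the identity $U^2=\tilde U^2+\sum_i\gamma_i$ and admissibility give

$$
|\zeta-\zeta'|^2\le|\tilde\zeta-\tilde\zeta'|^2+\frac{L^2}2\sum_i\gamma_i|f_i-f_i'|^2
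\le|\tilde\zeta-\tilde\zeta'|^2+\sum_a(\tilde\alpha_a^2-\alpha_a^2)|x_a-x_a'|^2.
$$

Adding $\sum_a\alpha_a^2|x_a-x_a'|^2$ to both sides shows that the update is well defined and 1-Lipschitz. Kirszbraun's theorem extends it to all vectors.

By induction on $t$, $\zeta(z,t)$ is a linear combination of the $f_i$. Its coefficients are nonnegative, do not depend on the $f_i$, and sum to $LU(z,t)/\sqrt2$. Reading out $\zeta$ therefore gives $\sum_ib_if_i$, where

$$
\sum_ib_i=\frac L{\sqrt2}\sum_zU(z,m).\tag{8}
$$

**Step 3: a lower bound on $U$.** Put $\Gamma_t=\sum_{s=0}^t\gamma(Z_s,t-s)$. We claim that, for all $\Theta\ge0$,

$$
\mathbb E_z\min(\Gamma_t,\Theta)\le\sqrt\Theta\,U(z,t).\tag{9}
$$

Write $\gamma=\gamma(z,t)$. If $\gamma\ge\Theta$, the claim follows from $U\ge\sqrt\gamma$. Otherwise, induction on $t$ and Cauchy–Schwarz bound the left side by

$$\gamma+\sqrt{\Theta-\gamma}\;\tilde U\le\sqrt\Theta\sqrt{\gamma+\tilde U^2}.$$

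The same computation covers $t=0$, where $\tilde U=0$. This proves (9).

Let $Y_L=\#\{i:o_i^*\ge L\}$. For the walk descending from layer $m$, let $S_s$ count the groups $i$ for which $\Omega_i$ is visited and the last visit occurs before step $s$. Put $A_s=\sum_{j<s}\gamma(Z_j,m-j)$. Given $\mathcal F_j$, the expected number of last visits at step $j$ is $\gamma(Z_j,m-j)$. Hence $\mathbb E_zS_\tau=\mathbb E_zA_\tau$ for every stopping time $\tau$. Since $S_{m+1}=Y_L$ and $A_{m+1}=\Gamma_m$, Lemma B.3 and (9) give

$$\mathbb E_z\min(Y_L,\Theta)\le2\sqrt\Theta\,U(z,m).$$

Every integer $0\le Y\le k$ satisfies $\sqrt Y\le\sum_{\Theta=1}^k\Theta^{-3/2}\min(Y,\Theta)$. It follows that

$$
\mathbb E_z\sqrt{Y_L}\le2(1+\ln k)\,U(z,m).\tag{10}
$$

**Step 4: the level.** Let $o_{\max}$ be the maximum of $o_i(v,t)$ over all $i$, $v$ and $t\le m$. The column sums of $\mathbf P^{m-t}$ are at least $1/\kappa$, so $\mathsf B\ge o_{\max}/\kappa$.

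Set $L_j=2^{-j}o_{\max}$ and $J_0=\lceil\log_2(2\kappa n\sqrt k)\rceil$. Sorting the $o_i^*$ by dyadic size gives

$$\|o^*\|\le\sqrt k\,L_{J_0}+2\sum_{j=1}^{J_0}L_j\sqrt{Y_{L_j}}.$$

The first term contributes at most $n\sqrt k\,L_{J_0}\le\mathsf B/2$ to the bandwidth. Thus some $L=L_j$ satisfies $L\sum_z\mathbb E_z\sqrt{Y_L}\ge\mathsf B/(4J_0)$. For this level, (8) and (10) give

$$\sum_ib_i\ge\frac{\mathsf B}{8\sqrt2\,J_0(1+\ln k)}.$$

Since $n,k\le N$, the proposition follows. ∎

### D.2 Proof of Theorem 4.3

Part (i) follows from Theorem 3.3 and $\mathsf{mix}_y(T)\le\mathsf{mix}_{\hat y}(T)+2\varepsilon$. For part (ii), put $K=\mathsf{OSQ}_m(y,\varepsilon)$, so that every test satisfies

$$
\mathsf{mix}_y(T)\le2\varepsilon+K\,\mathsf B_m(T).\tag{11}
$$

**Step 1: decomposition by scale.** For $j\ge0$, let $Q_j$ be piecewise linear interpolation on the grid of mesh $2^{1-j}$ in $[-1,1]$. Let $Q_{-1}f=f(0)$ and $D_j=Q_j-Q_{j-1}$. Choose $J=\lceil\log_2(2N\Lambda/\varepsilon)\rceil$. Applying $Q_J$ in every variable changes $y$ by at most $N\Lambda2^{1-J}\le\varepsilon$. Expanding $Q_J=Q_{-1}+\sum_{j=0}^JD_j$ writes the result as

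$$
y(0)+\sum_{e\ne\emptyset}\;\sum_{\mathbf j\in\{0,\dots,J\}^e}y_{e,\mathbf j},\qquad y_{e,\mathbf j}=\Big(\prod_{a\in e}D^{a}_{j_a}\Big)y_e.
$$

Here $y_e$ is $y$ with the variables outside $e$ set to zero, and $D_j^a$ acts on variable $a$.

Each $D_j$ annihilates constants. Hence $e$ contributes only if it is contained in the variable set of a term of $y$. Call such nonempty sets *faces*, and say that two faces *conflict* if some term involves a variable from each. A face conflicts with at most $2^rr^2\Delta^2$ others. By greedy colouring, the faces split into $O_{r,\Delta}(1)$ classes, each consisting of faces of equal size with no conflicts. Faces in one class are disjoint.

Order the variables within each face. Fix a class $e_1,\dots,e_k$ and a common scale vector $\mathbf j$. There are $O_{r,\Delta}((J+1)^r)$ such choices, and we treat each separately. Put

$$y_i=y_{e_i,\mathbf j},\qquad c_i=\|y_i\|_\infty,\qquad\ell_a=2^{2-j_a}.$$

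For a set of indices $I$, let $c(I)=\sum_{i\in I}c_i$, and let $\mathsf B(I)$ be the bandwidth of the groups in $I$ with these lengths.

The function $y_i$ is piecewise linear in $x_a$ with mesh $\ell_a/2$. It is therefore $4c_i/\ell_a$-Lipschitz in that variable. When $c_i>0$, it follows that

$$f_i=\frac{y_i}{4\sqrt r\,c_i}\quad\text{is admissible.}$$

**Step 2: the tests control every subfamily.** Each value $D_jf(x)$ is an average of differences $f(x^+)-f(x^-)$ with $|x^+-x^-|\le2^{2-j}$. So each value of $y_i$ is an average of alternating sums

$$\sum_{\sigma\in\{\pm1\}^{e_i}}\Big(\prod_{a\in e_i}\sigma_a\Big)\,y_{e_i}\big((x_a^{\sigma_a})_a\big)$$

over boxes with sides at most $\ell_a$. This implies $c_i\le2^r\Lambda$. It also provides a box whose alternating sum is at least $c_i$, after exchanging two endpoints if necessary.

Form a test from these boxes for $i\in I$, setting all other variables to zero. No term of $y$ meets two of the faces. On the inputs of the test, $y$ therefore equals $\sum_{i\in I}y_{e_i}$ plus a constant, and its joint mixing is at least $2^{1-r}c(I)$. Bandwidth is monotone in the lengths, so (11) gives

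$$
c(I)\le2^r\varepsilon+2^{r-1}K\,\mathsf B(I).\tag{12}
$$

**Step 3: removing the additive error.** Discard the indices with $c_i<\varepsilon/N$, at a total error of at most $\varepsilon$. Among the others, take an inclusion-maximal set $I_0$ with $c(I_0)\ge2^rK\,\mathsf B(I_0)$. By (12), $c(I_0)\le2^{r+1}\varepsilon$, and we discard $I_0$ too.

Let $I_1$ be the remaining set. Bandwidth is subadditive in the set of groups, so maximality gives

$$c(I)\le2^rK\,\mathsf B(I)\qquad\text{for all }I\subseteq I_1.$$

If $I_1$ is empty, there is nothing left to approximate. Otherwise $K>0$.

**Step 4: meeting all demands at once.** For every nonempty $I\subseteq I_1$, Proposition 4.4 provides a nonnegative vector $b^I$, supported on $I$, with

$$\sum_ib_i^I\ge c(I)/K',\qquad K'=2^rK\mathcal L_0.$$

Take any nonnegative vector $\lambda$ on $I_1$, and relabel so that $\lambda_1\ge\lambda_2\ge\cdots$. Put $C_j=c_1+\dots+c_j$ and $H=\max_I\langle\lambda,b^I\rangle$. The choice $I=\{1,\dots,j\}$ shows that $\lambda_jC_j\le K'H$. Since $\varepsilon/N\le c_j\le2^r\Lambda$,

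$$
\langle\lambda,c\rangle\le K'H\sum_j\frac{c_j}{C_j}\le K''H,\qquad K''=K'\Big(1+\ln\frac{2^rN^2\Lambda}\varepsilon\Big).
$$

This holds for every $\lambda\ge0$. By the separating hyperplane theorem, some convex combination $\bar b$ of the $b^I$ satisfies $K''\bar b_i\ge c_i$ for all $i\in I_1$. By Carathéodory's theorem, at most $N+1$ vectors are needed.

Run the corresponding networks with the admissible functions $c_if_i/(K''\bar b_i)$. By Lemma B.1, their convex combination has gain one. It computes

$$\sum_{i\in I_1}\frac{c_if_i}{K''}=\frac1{4\sqrt r\,K''}\sum_{i\in I_1}y_i.$$

Thus $\sum_iy_i$ is approximated within $(2^{r+1}+1)\varepsilon$, with gain $4\sqrt r\,K''$ and width at most $(N+1)^2$. Here $K''=O_r(K\log^3(\kappa N\Lambda/\varepsilon))$. Summing over the $O_{r,\Delta}((J+1)^r)$ classes and scales with Lemma B.1 completes the proof. ∎

### D.3 Proof of Corollary 4.5

The first claim is Theorem 4.3(i). For the second, ignore the first $j$ steps of the walk in Definition 3.2. The bound on column sums gives $\mathsf B_{m_0+j}(T)\ge\mathsf B_{m_0}(T)/\kappa$. Hence

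$$\mathcal L\cdot\mathsf{OSQ}_{m_0+j}(y,\varepsilon)\le12\kappa^{3/2}\mathcal L\,w^{m_0}\le w^{m_0+j}$$

for $j=\lceil\log_w(12\kappa^{3/2}\mathcal L)\rceil$. Theorem 4.3(ii) now applies. ∎

## E Proofs of Section 5

Let $T_M$ be the test whose groups are the pairs of $M$, with values $\pm1$. Then $\mathsf{mix}_{y_M}(T_M)=n$. Any network with error at most $n/4$ on $\{\pm1\}^n$ therefore satisfies

$$
\mathsf{mix}_{\hat y}(T_M)\ge n/2.\tag{13}
$$

### E.1 Proof of Theorem 5.1

We use the Gaussian estimates for the lazy walk on a torus (Delmotte, 1999). If $z,u$ are at distance $D$ and $t\ge\max(D,1)$, then

$$\frac{c\,e^{-CD^2/t}}{\min(\sqrt t,s)^p}\le(\mathbf P^t)_{zu}\le\frac{C\,e^{-cD^2/t}}{\min(\sqrt t,s)^p},$$

with $c,C>0$ depending only on $p$. It follows that $(\mathbf P^t)_{zu}=O(R^{-p})$ for every $t$ when $D\ge R/2$. Likewise, $(\mathbf P^{9R^2})_{zu}=\Omega(R^{-p})$ when $D\le3R$.

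(i) Every node is at distance at least $R/2$ from one member of each pair. So all overlaps are at most some $o_{\max}=O(R^{-p})$. Along the walk, $o_i$ is a minimum of nonnegative martingales, hence a supermartingale. The maximal inequality gives $\mathbb P_z(o_i^*\ge L)\le o_i(z,m)/L$. Integrating,

$$\mathbb E_z(o_i^*)^2\le2\,o_{\max}\,o_i(z,m).$$

Since $\sum_io_i(z,m)\le1$, we obtain $\mathsf B_m(T_M)\le n\sqrt{2o_{\max}}$. Combine this with (13) and Theorem 3.3.

(ii) Let $V=\Theta(R^p)$ be the size of a ball of radius $R$. For each pair, choose an endpoint $u$ and divide the term $x_ux_v$ equally among the nodes of the ball around $u$. Each node receives at most $V$ terms, on disjoint variables within distance $3R$. Its share is $\sqrt{2/V}$-Lipschitz, so Lemma B.2 gives gain $O(R^{p/2})$ at depth $9R^2$.

For a single term, the share is $\sqrt2/V$-Lipschitz and the gain is $O(1)$. Further averaging layers preserve the output, because $\mathbf P$ is doubly stochastic. ∎

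### E.2 Proof of Theorem 5.2

**Step 1: reduction to $\kappa=2$.** Scale the network to $w=1$. Approximate each $\mathbf P^{(t)}$ by stochastic matrices whose entries are multiples of $2^{-j}$, without enlarging its support. Keeping all maps fixed gives networks whose outputs converge pointwise to the original output as $j\to\infty$.

In the $j$-th network, each aggregation is an equally weighted average of $2^j$ messages, with repetitions. Replace it by one layer that computes those messages, $j$ layers that average them in pairs, and one layer that applies $\phi$. The refined network satisfies (1) with transition probabilities in $\{0,\frac12,1\}$, which depend only on the rewiring and $j$.

Undoing the scaling, (4) bounds the joint mixing of the $j$-th network on $T_M$ by $12\sqrt2\,w^m\mathsf B^{(j)}(M)$. Here $\mathsf B^{(j)}(M)=\sum_z\mu_z\mathbb E_z\|o^*\|$ is computed in the refined layers.

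**Step 2: the bandwidth of a random matching.** Fix a starting node $z$. For $u\in\mathsf V$, let $p_u(s)$ be the conditional probability, given $\mathcal F_s$, that the descending walk ends at $u$. Put $p_u^*=\max_sp_u(s)$. By the maximal inequality,

$$\mathbb E_zp_u^*\le\int_0^1\min\big(1,p_u(0)/L\big)\,dL=p_u(0)\Big(1+\ln\frac1{p_u(0)}\Big).$$

The right side is concave and increasing on $[0,1]$, and $\sum_up_u(0)\le1$. Hence $\mathbb E_z\sum_up_u^*\le1+\ln n$.

For $e_i=\{u,v\}$ we have $(o_i^*)^2\le4p_u^*p_v^*$. Each pair belongs to $M$ with probability $1/(n-1)$. For every fixed walk, therefore,

$$\mathbb E_M\|o^*\|\le\Big(\frac4{n-1}\sum_{\{u,v\}}p_u^*p_v^*\Big)^{1/2}\le\frac2{\sqrt n}\sum_up_u^*.$$

Thus $\mathbb E_M\mathsf B^{(j)}(M)\le2\sqrt n(1+\ln n)$. By Fatou's lemma and Markov's inequality, with probability at least $0.9$,

$$
\mathsf B:=\liminf_j\mathsf B^{(j)}(M)\le20\sqrt n\,(1+\ln n).\tag{14}
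$$

This event does not depend on the maps of the network. On it, (13) gives $n/2\le12\sqrt2\,w^m\mathsf B$, which proves (i).

**Step 3: mean squared error.** Put $k=n/2=\operatorname{Var}(y_M)$ and $\eta=k^{-1/2}$. Form a random test by keeping each pair of $M$ independently with probability $\eta$, and fixing all other variables to independent uniform signs. A test with no groups has zero mixing.

Averaged over this test, $\mathbb E_+-\mathbb E_-$ has the following density with respect to the uniform measure on $\{\pm1\}^n$:

$$\varrho=\prod_{\{u,v\}\in M}(1+\eta x_ux_v)-\prod_{\{u,v\}\in M}(1-\eta x_ux_v).$$

Orthogonality of monomials gives $\mathbb E[\varrho y_M]=2\sqrt k$ and

$$\mathbb E\varrho^2=4\sum_{i\text{ odd}}\binom kik^{-i}\le4\sinh1<5.$$

Under the hypothesis of (ii), Cauchy–Schwarz yields $\mathbb E[\varrho\hat y]\ge(2-\sqrt5/2)\sqrt k$.

On the other hand, subsampling multiplies the expectation of $\|o^*\|^2$ by $\eta$, for every fixed walk. Apply (4) to each subsampled test, use Jensen's inequality, and let $j\to\infty$. This gives $\mathbb E[\varrho\hat y]\le12\sqrt{2\eta}\,w^m\mathsf B$. Together with (14), it proves (ii).

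**Step 4: the upper bounds.** Suppose all entries of $\mathbf P^m$ are at least $1/(2n)$. Lemma B.2 with $y_z=y/n$ computes any function $y$ with gain twice its Euclidean Lipschitz constant. That constant is at most $\sqrt n$ for $y_M$, and at most $\sqrt2$ for one term.

For mean squared error, clip $y_M$ to $[-\sqrt k,\sqrt k]$. Since $(|x|-1)_+\le x^2/4$ and $\mathbb Ey_M^4\le3k^2$, the resulting mean squared error is at most $3k/16$. If two sign vectors differ in $i$ coordinates, their clipped values differ by at most

$$\min(2i,2\sqrt k)\le2\sqrt i\,k^{1/4}=k^{1/4}\|\mathbf X-\mathbf X'\|.$$

Extend the clipped function from $\{\pm1\}^n$ with this Lipschitz constant, and apply Lemma B.2. ∎

### E.3 Proof of Proposition 5.3

Alon et al. (1994) prove that any permutation of the nodes of a connected graph can be carried out in $O(n)$ rounds, where each round swaps the contents of the endpoints of some disjoint edges. On regular bounded-degree expanders, $O(\log^2n)$ rounds suffice.

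Use such rounds to move the pairs of $M$ onto the edges of a perfect matching of $\mathsf G$. Each round is a layer with a permutation matrix and identity maps. In a final layer, both endpoints of the edge holding $\{u,v\}$ form $\frac12(x_u,0)+\frac12(0,x_v)$. They then apply $(a,b)\mapsto2ab$, which is $\sqrt2$-Lipschitz on $[-\frac12,\frac12]^2$. Each outputs $x_ux_v/2$, so the sum readout is $y_M$. By scaling, the gain is $\sqrt2$. ∎
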